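# Synthesizing Termination-Optimal Logic Programs from Weak Monadic Second Order Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a method which derives, from any formula of the Weak Monadic Second Order theory of $k$ successors (WSkS), a definite logic program with the best possible termination behaviour under SLD resolution with occurs check. If *some* correct definite program for the formula, on the same term representation, has a finite SLD-tree for an atomic query, ground or not, then the derived program terminates for that query via *every* computation rule. For a fixed formula and any chosen $\varepsilon>0$, a ground query of size $z$ has an SLD-tree with $O(z^{1+\varepsilon})$ nodes. This strengthens a theorem of Fioravanti, Pettorossi and Proietti, which covers one successor and ground queries. We also show that their four unfold/fold rules cannot by themselves achieve optimal termination.

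## 1 Introduction

The theories WSkS describe finite sets of words over a $k$-letter alphabet. Their formulas can be translated into finite tree automata, so they are decidable [3, 17] and can serve as constraint languages for logic programming.

Fioravanti, Pettorossi and Proietti [4] showed that, for $k=1$, such constraints can be compiled away. Their unfold/fold strategy halts on every WS1S formula and returns a definite program which terminates for all *ground* queries. They left the case of several successors open.

A constraint, however, is normally called with unbound variables, and then termination for ground queries says little. Take the natural program for equality of numbers:
$$f(0,0)\leftarrow \qquad\qquad f(s(N),s(N'))\leftarrow f(N,N').$$
It loops on $f(N,s(N))$, although other programs for the same relation fail at once. On the other hand, no definite program for $N<N'$ terminates on $f(N,N)$, although this query has no solution either (Proposition 1). The most one can ask for is therefore a single program which terminates whenever any correct program does. We call such a program *termination-optimal*. Some decidable relations have none.

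Our contributions are the following.

(1) We synthesize a termination-optimal definite program from every WSkS formula, for every $k\geq1$, and we characterize the atomic queries for which it terminates (Theorem 2). This holds both when ill-typed arguments must be rejected, as in [4], and when only well-typed arguments are considered. For a fixed formula and a chosen $\varepsilon>0$, the whole SLD-tree of a ground query of size $z$ has $O(z^{1+\varepsilon})$ nodes.

(2) We prove that the synthesized program can replace any other correct one under a definite calling program without loss of termination (Theorem 3). In the typed setting the caller must be well typed.

(3) We show that the rules of [4] suffice for translating WSkS into definite programs (Theorem 1), but not for optimal termination (Proposition 1). Theorem 1 is close to known constructions and serves as a preliminary step.

The main idea is as follows. Within a bounded number of steps, a definite program can only inspect a bounded part of its arguments and impose equations on their subterms. For each state of an automaton for the formula, we compute the strongest disjunction of systems of equations which holds in that state. Our program explores its arguments level by level and imposes these equations at every level. At a sufficient depth they imply every restriction that another correct program can have imposed.

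## 2 The Weak Monadic Second Order Theory of k Successors

Variables $N$ of type *word* range over $\{1,\dots,k\}^*$, and variables $S$ of type *set* over finite sets of words. The letter $e$ ranges over $1,\dots,k$. Formulas are given by
$$\varphi::= \mathit{zero}(N)\mid \mathit{succ}_e(N,N')\mid N\in S\mid\neg\varphi\mid\varphi_1\wedge\varphi_2\mid\exists N\,\varphi\mid\exists S\,\varphi .$$
Here $\mathit{zero}(N)$ says that $N$ is empty, and $\mathit{succ}_e(N,N')$ says that $N'=Ne$. Equality and the prefix order are definable.

We represent the word $e_1\dots e_r$ by $s_{e_1}(\dots s_{e_r}(0)\dots)$. The term $[\,]$ represents the empty set. The term $\langle b,S_1,\dots,S_k\rangle$, where $b\in\{\mathtt y,\mathtt n\}$ has type *bit*, represents the set of the words $ew$ with $w\in S_e$, together with the empty word if $b=\mathtt y$. For $k=1$ this is the representation of [4]. The following program *TreeSet* defines the types and the atomic formulas:

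$$\begin{array}{ll}
\mathit{word}(0)\leftarrow & \mathit{word}(s_e(N))\leftarrow \mathit{word}(N)\\
\mathit{set}([\,])\leftarrow & \mathit{set}(\langle b,\bar S\rangle)\leftarrow \mathit{set}(S_1)\wedge\dots\wedge \mathit{set}(S_k)\\
0\in\langle\mathtt y,\bar S\rangle\leftarrow & s_e(N)\in\langle b,\bar S\rangle\leftarrow N\in S_e\\
\mathit{succ}_e(0,s_e(N))\leftarrow \mathit{zero}(N)\quad & \mathit{succ}_e(s_{e'}(N),s_{e'}(N'))\leftarrow \mathit{succ}_e(N,N')\\
\mathit{zero}(0)\leftarrow
\end{array}$$

All programs are finite and are written in one language with infinitely many function symbols of each arity. Its set of ground terms is $H$. We write $M(P)$ for the least Herbrand model of a definite program $P$.

A *pattern* is a tuple of terms. We write $[\pi]$ for the set of ground instances of a pattern $\pi$, and $[A]=\bigcup_{\pi\in A}[\pi]$ for a set $A$ of patterns. The *height* of a pattern is the greatest depth of a symbol in one of its entries, roots having depth $0$. A pattern or atom is *linear* iff no variable occurs twice in it.

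We use SLD resolution with occurs check [9], and computation rules may depend on the history of the derivation. LD resolution selects the leftmost atom. As in [4], a program *terminates* for a query iff all derivations via all computation rules are finite. We use two standard facts freely. A finite derivation can be instantiated to a ground one. A ground derivation from an instance of a query lifts to a derivation from the query, with the same length and the same selected positions.

Fix a formula $\varphi$ with free variables $X_1,\dots,X_n$ and an $n$-ary predicate $f$. Let $R\subseteq H^n$ be the set of well-typed ground tuples which satisfy $\varphi$. There are two natural ways of reading this specification.

- In the *untyped reading*, which is that of [4], every $n$-tuple of terms is *admissible*.
- In the *typed reading*, only well-typed tuples are admissible. Correct programs may then return non-ground answers.

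**Definition 1.** A definite program $P$ is *correct* iff, for all admissible ground $t$, we have $M(P)\models f(t)$ iff $t\in R$. It is *termination-optimal* iff it is correct and it terminates for every query $f(\tau)$, with $\tau$ admissible, for which some correct program has a finite SLD-tree via some computation rule.

Our statements apply to both readings unless we say otherwise. The synthesized program depends on the reading.

## 3 Translating WSkS Formulas into Regular Logic Programs

The *head terms* are $0$, $s_e(N)$, $[\,]$, $\langle\mathtt y,\bar S\rangle$ and $\langle\mathtt n,\bar S\rangle$. The variable $N$ in $s_e(N)$ and the variable $S_e$ in $\langle b,\bar S\rangle$ have *direction* $e$. A well-typed definite clause is *regular* iff

- its head is linear and has head terms as arguments, and
- the arguments of each body atom are variables of the head, all of one direction.

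A *regular program* consists of regular clauses and defines each nullary predicate $p$ either by $p\leftarrow$ or by no clause.

*TreeSet* is regular. All our results remain valid, with the same proofs, if it is extended to a regular program by clauses for further predicates and $\varphi$ uses these predicates. Quantifiers then range over well-typed ground terms. For example, one may add a predicate which forbids the subterm $\langle\mathtt n,[\,],\dots,[\,]\rangle$, and so selects a unique representation of each set.

A *typed definition* is a well-typed clause $p(\bar X)\leftarrow G$ in which the $\bar X$ are distinct variables, the literals of $G$ have variables as arguments, and $G$ contains a *type atom* $\mathit{word}(X)$ or $\mathit{set}(X)$ for every variable $X$ of the clause.

For each subformula $\psi$ of $\varphi$ we introduce a predicate $p_\psi$ on its free variables, with $p_\varphi=f$. The body of its typed definition consists of the type atoms together with

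- $\psi$, if $\psi$ is atomic;
- $\neg p_\chi$, if $\psi=\neg\chi$;
- $p_\chi\wedge p_{\chi'}$, if $\psi=\chi\wedge\chi'$;
- $p_\chi$, if $\psi=\exists X\chi$.

This is a form of the typed Lloyd-Topor transformation of [4]. We list these definitions as $D_1,\dots,D_s$, subformulas first. By induction on $\varphi$, they define $f$ to be $R$.

We use the four transformation rules of [4]. A variable of a clause is *existential* iff it does not occur in the head.

- **R1. Definition.** Add a clause $\mathit{newp}(\bar X)\leftarrow G$, with a new predicate and distinct variables $\bar X$.
- **R2. Unfolding.** Replace a clause by its resolvents on a body atom. A literal $\neg A$ may be unfolded if $A$ is an instance of every head with which it unifies and these clauses have no existential variables. It is then replaced by the negated disjunction of their instantiated bodies, and the clause is split according to the disjunctive normal form.
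- **R3. Folding.** Replace an instance of the body of a definition by the corresponding instance of its head. The existential variables of the definition must correspond to distinct variables occurring nowhere else.
- **R4. Propositional Simplification.** If a nullary predicate $p$ depends only on nullary predicates, replace its clauses by $p\leftarrow$ if it is true, and delete them otherwise.

---

**The Unfold/Fold Strategy.** Start with $\mathit{Reg}:=\mathit{TreeSet}$. For $i=1,\dots,s$, introduce $D_i$ and perform the following round.

While some definition $D$ introduced in this round has not been processed:

(1) *Unfolding.* Unfold once each type atom of $D$, then once each of its other literals, and then all nullary literals which have appeared.

(2) *Definition-Folding.* Split the body of each resulting clause into blocks $G_1,\dots,G_k$, according to the direction of the variables. Fold each nonempty block using $\mathit{newp}(\bar Z)\leftarrow G_e$, where $\bar Z$ are the variables of $G_e$ which occur in the head. Introduce this definition only if the round does not already have it, up to renaming and up to order and repetition of literals. Add the resulting clauses to $\mathit{Reg}$.

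End the round by applying R4 to its nullary predicates.

---

We prove correctness directly, because general correctness conditions for these rules are delicate in the presence of negative unfolding (see Seki's example in [14, Example 2]).

**Theorem 1.** The strategy halts, and $\mathit{Reg}$ is a regular program such that, for all $t\in H^n$, $M(\mathit{Reg})\models f(t)$ iff $t\in R$. In particular, a closed formula $\varphi$ is true iff $f\leftarrow$ belongs to $\mathit{Reg}$.

*Proof.* Consider a round which starts from a regular program $\mathit{Reg}_0$, and a typed definition $D$ whose body predicates are those of $\mathit{Reg}_0$.

Unfolding the type atoms replaces each variable by a head term with fresh variables, and produces a type atom for each fresh variable. Every other literal now has head terms as arguments. If its atom unifies with the head of a regular clause, then it is an instance of that head, by a substitution which preserves directions. Hence negative unfolding is allowed, and after Point (1) every literal has variables of exactly one direction. The blocks thus have disjoint variables, so folding is allowed. The folded clauses are regular, and the new definitions are typed definitions over the predicates of $\mathit{Reg}_0$. A folded clause with a nullary head has only nullary body atoms, so R4 applies at the end.

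A head term has at most one variable of each direction. So a block has no more variables than $D$, and by induction no more than $D_i$. Only finitely many definitions are therefore possible, and the round halts.

Let $I$ extend $M(\mathit{Reg}_0)$ by interpreting each new predicate according to its definition. The new clauses are true in $I$, so the least model of the new program is contained in $I$. Conversely, suppose that a ground substitution makes the body of a definition true. It determines an instance of one of the unfolded clauses whose blocks are true. In each nonempty block the values of the variables have smaller total size. By induction on this size, the folded atoms belong to the least model, and hence so does the head. Finally, R4 preserves the least model. ∎

This settles the case $n=0$. From now on $n\geq1$.

## 4 The Equations Satisfied by a Regular Relation

We first view $\mathit{Reg}$ as an automaton. Let $\bot$ be a new constant. A *partial tuple* is an $n$-tuple whose $i$-th entry is either $\bot$ or a ground term of the type of $X_i$. For a partial tuple $t$, the tuple $t|_e$ consists of the immediate subterms of its entries in direction $e$, with $\bot$ where there is none. Iterating, we get $t|_u$ for every *position* $u\in\{1,\dots,k\}^*$. We use this notation also for single terms and for patterns.

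A *label* is a linear $n$-tuple whose entries are $\bot$ or head terms of the appropriate types, taken up to renaming. Each partial tuple is an instance of exactly one label. For a label $a$ and $n$-tuples $\tau^1,\dots,\tau^k$, we obtain $a(\tau^1,\dots,\tau^k)$ by substituting $\tau^e_i$ for the variable of direction $e$ in $a_i$. Thus $t=a(t|_1,\dots,t|_k)$ if $t$ has label $a$.

The *state* $h(t)$ records which entries of $t$ are $\bot$, and which well-typed atoms $p(t_{i_1},\dots,t_{i_r})$ on the other entries hold in $M(\mathit{Reg})$, as a set of tuples $(p,i_1,\dots,i_r)$. Since $\mathit{Reg}$ is regular, $h(t)$ can be computed from the label $a$ of $t$ and the states $q_e=h(t|_e)$. We write $h(t)=a(q_1,\dots,q_k)$ and call this a *transition*.

Starting from $q_\bot=h(\bot^n)$, we compute the finite set $Q$ of all states. Let $\nu=|Q|$ and $L_q=h^{-1}(q)$. Then $R=\bigcup_{q\in F}L_q$, where $F$ is the set of states in which $f(t_1,\dots,t_n)$ holds.

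A subset of $H^r$ is *algebraic* iff it is the solution set of a finite system of equations between terms in variables $X_1,\dots,X_r$. It is *closed* iff it is a finite union of algebraic sets. By unification, a nonempty algebraic set is $[\pi]$ for a *solved* pattern $\pi$, that is, one in which every variable $X_i$ that occurs is itself the $i$-th entry. A *term map* $H^r\to H^{r'}$ is a map given by a tuple of terms. Preimages of algebraic sets under term maps are algebraic. The next lemma collects standard facts (compare [6, 11]).

**Lemma 1.**

(i) If $[\pi]\subseteq[A]$ and $A$ is finite, then $\pi$ is an instance of a member of $A$.

(ii) Every $T\subseteq H^r$ has a least closed superset $\mathrm{cl}(T)$. This is the union of its finitely many maximal nonempty algebraic subsets, which we call the *components* of $T$.

(iii) If $\gamma$ is a term map, $V$ is closed and $\gamma(T_1\times\dots\times T_r)\subseteq V$, then $\gamma(\mathrm{cl}(T_1)\times\dots\times\mathrm{cl}(T_r))\subseteq V$.

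(iv) Every infinite subset of $H$ has closure $H$.

*Proof.* (i) Replace the variables of $\pi$ by distinct fresh constants.

(ii) A proper nonempty algebraic subset of an algebraic set has a solved pattern with fewer variables. By (i), the maximal algebraic subsets of a closed set occur in each of its representations as a finite union. Passing to a proper closed subset replaces at least one of them by finitely many with fewer variables. So there is no infinite strictly descending chain of closed sets. Since the intersection of two closed sets is closed, the claim follows.

(iii) Fix ground values for all factors but one. The values of the remaining factor which $\gamma$ sends into $V$ form a closed set. So the factors can be replaced by their closures one at a time.

(iv) A proper algebraic subset of $H$ has at most one element. ∎

A *line* is a sequence of the form $\gamma(C_1^j[g_1],\dots,C_r^j[g_r])$, for $j\geq0$. Here $\gamma$ is a term map, the $g_i$ are ground terms, and the $C_i$ are ground one-hole contexts whose holes have the same positive depth.

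Lines arise by *pumping*. Suppose $h(t|_u)=h(t|_{uz})\neq q_\bot$ with $z$ nonempty. The same entries are $\bot$ at $u$ and at $uz$. In each of the other entries, repeat $j$ times the context between $u$ and $uz$. This gives a line through $t$, all of whose members have state $h(t)$.

**Lemma 2.** An algebraic set which contains the $j$-th member of a line for infinitely many $j$ contains the whole line. Consequently, if a line lies in $T$ and one of its members lies in only one component $W$ of $T$, then the line lies in $W$.

*Proof.* Take the preimage of the algebraic set under $\gamma$ and put it in solved form. It suffices to consider one equation $X_i=r$ which holds at $(C_1^j[g_1],C_2^j[g_2],\dots)$ for infinitely many $j$.

The term $r$ is not ground, since the left side grows with $j$. The subterms of $C_i^j[g_i]$ which are not rooted on the path to the hole of $C_i^j$ have bounded height. So, for large $j$, every variable occurrence of $r$ must lie on this path. Hence there is exactly one, and $r=E[X_{i'}]$ for a ground context $E$.

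Fix a large $j$ with $C_i^j[g_i]=EC_{i'}^j[g_{i'}]$. By the same observation on heights, $E$ and $EC_{i'}$ are initial segments of $C_i^j$. Then $E$ is also an initial segment of $C_i^{j-1}$, so $C_iE$ is one of $C_i^j$. The holes of $C_iE$ and $EC_{i'}$ have equal depth, and therefore $C_iE=EC_{i'}$. It follows that $C_i^j[g_i]=C_i^jE[g_{i'}]$, and so $g_i=E[g_{i'}]$. These two identities give the equation for every $j\geq0$.

For the second claim, some component contains the $j$-th member for infinitely many $j$, and hence the whole line. This component must be $W$. ∎

**Lemma 3.** Let $[\pi]$ be a component of $L_q$, with $\pi$ solved. Then $\pi$ has $\bot$ in the entries prescribed by $q$, its other entries are well typed, its variables have type *word* or *set*, and its height is less than $2\nu$. The components of all the $L_q$ can be computed.

*Proof.* There is $t\in L_q\cap[\pi]$ which lies in no other component and in which, for each variable $X_i$ of $\pi$, the entry $t_i$ is higher than $\pi$. Otherwise $L_q$, and hence $[\pi]$, would be covered by the other components and finitely many sets $\{X_i=g\}$ with $g$ ground, contrary to Lemma 1(i). Since each variable of $\pi$ is an entry of $\pi$, the existence of $t$ gives the claims about $\bot$ and types. By Lemma 2, every pumping of $t$ stays in $[\pi]$.

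Suppose that $\pi_i|_p$ is ground and has height at least $\nu$. Along a longest path in this subterm, two positions of $t$ have the same state. Pumping there changes $t_i|_p$, which is impossible.

Suppose that $\pi_i|_p=X_{i'}$ with $|p|>\nu$, so that $t_i|_p=t_{i'}$. Let $w$ be a longest position of $t_{i'}$. Then $|w|>|p|$. The prefixes of $pw$ of lengths $|w|+1,\dots,|w|+|p|$ all extend $p$. At each of them $t_i$ is present and $t_{i'}$ is $\bot$. Two of them have the same state, and pumping there changes $t_i|_p$ but not $t_{i'}$. This is also impossible.

Thus variables have depth at most $\nu$ and ground subterms have height less than $\nu$, which gives the bound.

Call a family $(V_q)_{q\in Q}$ a *candidate* iff each $V_q$ is a union of sets $[\pi]$, with $\pi$ solved and of the form just described. There are finitely many candidates. Call one *inductive* iff $\bot^n\in V_{q_\bot}$ and $a(V_{q_1}\times\dots\times V_{q_k})\subseteq V_q$ for all transitions $a(q_1,\dots,q_k)=q$. Inductiveness and inclusion of candidates are decidable by Lemma 1(i).

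Every inductive candidate contains $(L_q)$, and hence $(\mathrm{cl}(L_q))$. The latter family is a candidate, and it is inductive by Lemma 1(iii). So it is the least inductive candidate, and we can find it. ∎

## 5 The Termination-Optimal Synthesis Method

---

**The Synthesis Method.** *Input*: a formula $\varphi$, a reading, and a rational $\varepsilon>0$.

*Step* 1. Derive $\mathit{Reg}$ by the unfold/fold strategy.

*Step* 2. Compute the states, the transitions, and the components of each $L_q$.

*Step* 3. Construct the programs *Search* and *Check* below, and combine them into the output program *Opt*.

---

The program *Search* is responsible for optimal termination, and *Check* for the cost of ground queries.

A *mark* is a pair $\lambda=(q,\pi)$, where $\pi$ is a fixed solved pattern for a component of $L_q$. Let $\lambda_\bot=(q_\bot,\bot^n)$.

An *$m$-skeleton* $K$ is a complete $k$-ary tree of depth $m$, with a label at each inner node and a mark $(q_v,\pi_v)$ at each leaf $v$, such that the transitions lead from the states $q_v$ to a state in $F$ at the root. Its labels compose to a term map $\gamma_K$, which assembles one tuple from tuples given at the leaves. We have $\gamma_K(\prod_vL_{q_v})\subseteq R$. The *pattern of $K$* is $\rho_K=\gamma_K((\pi_v)_v)$, where the $\pi_v$ are renamed apart.

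*Search* grows skeletons until it can return $\rho_K$ as an answer. To decide when, we give each mark $\lambda=(q,\pi)$ a *value* $U_\lambda\subseteq Q\cup\{*\}$, where $*$ is a new element.

- In the untyped reading, $U_{\lambda_\bot}=\{q_\bot\}$, and all other marks have value $\{*\}$.
- In the typed reading, $U_\lambda$ is the set of states of the well-typed ground instances of a pattern $\pi^\circ$. For $k=1$, $\pi^\circ=\pi$. For $k\geq2$, we get $\pi^\circ$ by replacing the non-ground entries of $\pi$ by variables, using the same variable exactly for equal entries.

The typed values are computable, because a finite automaton reading labels recognizes these instances. For $k\geq2$ it checks only conditions $t_i=t_{i'}$ and $t_i=g$. For $k=1$ it also checks conditions $t_i=E[t_{i'}]$, by remembering a bounded number of labels.

We let undefined transitions, including those from $*$, yield $*$, and we apply transitions to sets elementwise. This gives a value to every node of a skeleton. The skeleton is *final* iff the value of its root is a subset of $F$. In both readings we have:

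(F1) If $K$ is final, every admissible ground instance of $\rho_K$ is in $R$.

(F2) If all leaves of $K$ have mark $\lambda_\bot$, then $K$ is final.

A *cover* is a pair $(A,B)$ of finite sets of patterns such that $R\subseteq[A]\cup[B]$ and every admissible tuple in $[A]$ belongs to $R$. One should think of $A$ as the answers which some program has found, and of $B$ as the cases on which it is still working. The following lemma is the central step.

**Lemma 4.** Let $(A,B)$ be a cover whose patterns have height less than $m$. If an $m$-skeleton $K$ is not final, then $[\rho_K]\subseteq[B]$.

*Proof.* We first show:

(∗) The pattern of every $m$-skeleton $K$ is an instance of a member of $A\cup B$.

In the terms defining $\gamma_K$, variables occur only at depth $m$. Let $\beta\in A\cup B$. If $\beta$ and these terms have different function symbols at some place, then $\gamma_K^{-1}[\beta]$ is empty. Otherwise $\gamma_K(x)\in[\beta]$ holds iff the subterms of $\gamma_K(x)$ at the occurrences of each variable of $\beta$ are equal. This is a system of equations in $x$. Hence $\gamma_K^{-1}([A]\cup[B])$ is closed. It contains $\prod_vL_{q_v}$, and so by Lemma 1(iii) it contains $\prod_v[\pi_v]$. Lemma 1(i) now gives (∗).

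*Untyped reading.* The patterns in $A$ are ground, since a non-ground pattern has ill-typed instances. By (F2), a non-final $K$ has a leaf other than $\lambda_\bot$, so $\rho_K$ has height at least $m$. It is therefore not an instance of a member of $A$, and (∗) gives the claim.

*Typed reading.* Let $T$ be the set of families $x=(x_v)_v$ of partial tuples such that $x_v$ has $\bot$ exactly in the entries prescribed by $q_v$ and $\gamma_K(x)\in R$. Membership in $T$ depends only on the states $h(x_v)$, so $T$ is a finite union of products of sets $L_q$. By Lemma 1(iii), $\mathrm{cl}(T)$ is the union of the sets $\prod_v[\pi'_v]$, taken over the skeletons $K'$ with the same labels as $K$.

Choose such a $K'$ for which $W=\prod_v[\pi'_v]$ is a component of $T$ containing $\prod_v[\pi_v]$. If $\rho_{K'}$ is an instance of a member of $B$, we are done. Otherwise, by (∗), it is an instance of a member of $A$, and so all well-typed points of $W$ are in $T$. We show that in this case $K$ is final. It is enough to prove $[\pi_v^\circ]\subseteq[\pi'_v]$ for every $v$.

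For $k=1$ this holds by the choice of $W$. For $k\geq2$ it follows from $[\pi_v]\subseteq[\pi'_v]$ once we know that every entry of $\pi'_v$ is a variable or is ground. Suppose instead that the $i$-th entry of $\pi'_v$ has the variable $X_{i'}$ at a nonempty position $p$. Choose a direction $e$ different from the first letter of $p$.

Consider the well-typed points of $W$ in which the value of this variable has a subterm of height at least $\nu$ in direction $e$. In these points the variables range independently over infinite sets. By Lemma 1(iii) and (iv), the closure of the set of these points is $W$. So one of them, say $x$, lies in no other component of $T$.

Put $t=x_v$. Along a longest path of $t_{i'}|_e$, two positions of $t$ have the same state. Pumping there gives a line in $T$ through $x$, which lies in $W$ by Lemma 2. This pumping changes $t_{i'}$. It does not change $t_i|_p$, because $p$ does not begin with $e$. But $t_i|_p=t_{i'}$ holds throughout $W$, a contradiction. ∎

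We now give the programs. A term $c_a(K_1,\dots,K_k)$ represents an inner node with label $a$, and $l_\lambda(\tau)$ represents a leaf with mark $\lambda$ which holds the tuple $\tau$. Subsets $U$ of $Q\cup\{*\}$ are used as constants. The program *Search* is:

$$\begin{array}{ll}
\mathit{search}(\pi)\leftarrow \mathit{loop}(l_\lambda(\pi)) & \text{for }\lambda=(q,\pi),\ q\in F\\
\mathit{loop}(K)\leftarrow \mathit{val}(K,V)\wedge \mathit{next}(V,K)\\
\mathit{next}(U,K)\leftarrow & \text{for }U\subseteq F\\
\mathit{next}(U,K)\leftarrow \mathit{grow}(K,K')\wedge \mathit{loop}(K') & \text{for }U\not\subseteq F\\
\mathit{val}(l_\lambda(\bar X),U_\lambda)\leftarrow\\
\mathit{val}(c_a(\bar K),V)\leftarrow\bigwedge_e \mathit{val}(K_e,V_e)\wedge \mathit{tr}_a(\bar V,V)\\
\mathit{tr}_a(U_1,\dots,U_k,U)\leftarrow & \text{for }U=a(U_1,\dots,U_k)\\
\mathit{grow}(c_a(\bar K),c_a(\bar K'))\leftarrow\bigwedge_e \mathit{grow}(K_e,K'_e)\\
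\mathit{grow}\big(l_\lambda(a(\pi_1,\dots,\pi_k)),\,c_a(l_{\lambda_1}(\pi_1),\dots,l_{\lambda_k}(\pi_k))\big)\leftarrow
\end{array}$$

The last clause is included for all marks $\lambda=(q,\pi)$ and $\lambda_e=(q_e,\pi_e)$ with $a(q_1,\dots,q_k)=q$. The $\pi_e$ are renamed apart.

The program *Check* evaluates the automaton. It consists of the clauses for $\mathit{tr}_a$ and the following ones, where $I$ and $I_e$ are the sets of indices of the non-$\bot$ entries of $a$ and $a|_e$:

$$\begin{array}{ll}
\mathit{check}(\bar X)\leftarrow \mathit{ev}_{\{1,\dots,n\}}(\bar X,V)\wedge \mathit{acc}(V)\\
\mathit{acc}(\{q\})\leftarrow & \text{for }q\in F\\
\mathit{ev}_\emptyset(\bot^n,\{q_\bot\})\leftarrow\\
\mathit{ev}_I(a,V)\leftarrow\bigwedge_e \mathit{ev}_{I_e}(a|_e,V_e)\wedge \mathit{tr}_a(\bar V,V)\quad & \text{for labels }a\neq\bot^n
\end{array}$$

Let $|t|$ be the number of symbols of $t$. For ground $t$, the query $\mathit{check}(t)$ has a single maximal LD-derivation. It has length $O(|t|)$, and it succeeds iff $t\in R$.

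The program *Opt* runs the two programs side by side, keeping their goals in lists as in binarization [16]. Let $\sigma$ be the number of clauses of *Search*, and choose an integer $\kappa\geq2$ with $\kappa^\varepsilon\geq\sigma$. We treat atoms as terms and use fresh copies of the list and numeral constructors. *Opt* has the clauses

$$\begin{array}{l}
f(\bar X)\leftarrow \mathit{run}([\mathit{check}(\bar X)],[\mathit{search}(\bar X)],s(0),0)\\
\mathit{run}([\,],Z',J,J')\leftarrow\\
\mathit{run}(Z,[\,],J,J')\leftarrow
\end{array}$$

For each clause $A_0\leftarrow A_1\wedge\dots\wedge A_r$ of *Check*, it has the clause
$$\mathit{run}([A_0|Z],[Y|Z'],s(J),J')\leftarrow \mathit{run}([A_1,\dots,A_r|Z],[Y|Z'],J,s^\kappa(J')),$$
and for each such clause of *Search*, it has the clause
$$\mathit{run}([Y|Z],[A_0|Z'],0,J')\leftarrow \mathit{run}([Y|Z],[A_1,\dots,A_r|Z'],J',0).$$

Every body has at most one atom, so the computation rule is irrelevant for an atomic query. A derivation performs blocks of $1,\kappa,\kappa^2,\dots$ LD steps of *Check*, each followed by one LD step of *Search*. It ends when either simulated derivation succeeds or fails.

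*Opt* is well typed if we give new types to $\bot$, skeletons, values, atoms, lists and counters. Hence derivations from well-typed queries produce only well-typed instances.

**Lemma 5.** *Opt* is correct. For every cover $(A,B)$ there is $\ell\geq1$ such that, for all ground $t$, if $f(t)$ has a derivation of length $\ell$ in *Opt*, then $t\in[B]$.

*Proof.* Consider an LD-derivation of $\mathit{search}(t)$, with $t$ ground, and number the calls of *loop* from $0$. By induction on $m$, the argument of call $m$ is ground and represents an $m$-skeleton $K$ whose leaves hold tuples $x_v\in[\pi_v]$ with $\gamma_K((x_v)_v)=t$. In particular, $t\in[\rho_K]$.

The derivation can succeed only at a final skeleton. If $t$ is admissible, then $t\in R$ by (F1). Conversely, if $t\in R$, we can always choose at a leaf $v$ the state $h(t|_v)$ and a component containing $t|_v$. By (F2) we reach a final skeleton, at the latest when $m$ exceeds the height of $t$. So, on admissible ground tuples, *Search* and *Check* both succeed exactly on $R$. Therefore so does *Opt*.

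Now let $m$ exceed the heights of the patterns in $A\cup B$, and let $t\notin[B]$. If the derivation reaches call $m$, its skeleton is final by Lemma 4, so there is no further call. The predicates *val* and *grow* recurse on the skeleton. Thus the number of *Search* steps is bounded in terms of $m$, independently of $t$. This also bounds the number of blocks of *Check* steps, and hence the length of every derivation of $f(t)$ in *Opt*. ∎

We now extract covers from other programs, in the spirit of the analysis of finite failure in [1]. Let $P$ be a definite program. A *$d$-tree* is a finite tree of ground atoms, of depth at most $d$, in which each node of depth less than $d$ forms with its children a ground instance of a clause of $P$. It is *deep* iff it has a node of depth $d$. Otherwise it is a proof tree. A *deep $d$-forest* for a ground conjunction consists of a $d$-tree for each atom, at least one of them deep.

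**Lemma 6.** (i) If a query $G$ has an SLD-tree of depth less than $d$ in $P$, then no ground instance of $G$ has a deep $d$-forest.

(ii) If $P$ is correct, then for each $d$ there is a cover $(A_d,B_d)$ such that $t\in[B_d]$ iff $f(t)$ has a deep $d$-tree.

*Proof.* (i) Given such a forest, resolve each selected atom with the clause used at the corresponding node. The current frontier of the forest remains an instance of the current goal. After fewer than $d$ steps this frontier is nonempty and all its nodes have depth less than $d$. So every computation rule admits a derivation of length $d$.

(ii) The *shape* of a $d$-tree records the clauses used at its nodes. There are finitely many shapes. By unification, the tuples $t$ for which $f(t)$ has a $d$-tree of a given shape are the instances of one pattern, if there are any. Let $B_d$ collect the patterns of the deep shapes, and $A_d$ those of the others. Tuples in $[A_d]$ have proof trees, so the admissible ones are in $R$. Each tuple in $R$ has a proof tree, which can be cut to a $d$-tree. ∎

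**Theorem 2.** For every $k\geq1$, every WSkS formula $\varphi$ with $n\geq1$ free variables, each reading, and every rational $\varepsilon>0$, the synthesis method halts and returns a definite program *Opt* with the following properties.

(1) *Opt* is correct.

(2) *Opt* is termination-optimal. More precisely, for every admissible $\tau$ the following are equivalent:

- (a) some correct program has a finite SLD-tree for $f(\tau)$ via some computation rule;
- (b) there is a cover $(A,B)$ such that no admissible ground instance of $\tau$ is in $[B]$;
- (c) *Opt* terminates for $f(\tau)$ via every computation rule.

(3) For ground $t$, the SLD-tree of $f(t)$ in *Opt* has $O(|t|^{1+\varepsilon})$ nodes, with a constant depending on the input of the method.

*Proof.* The method halts by Theorem 1, Lemma 3 and the computability of the values. Point (1) is part of Lemma 5.

For Point (2), Lemma 6 shows that (a) implies (b). Assume (b), and take $\ell$ from Lemma 5. A derivation of length $\ell$ from $f(\tau)$ could be instantiated to one from $f(t)$, for an admissible ground instance $t$ of $\tau$. Then $t\in[B]$, which is impossible. So (c) holds. Finally, (c) implies (a) by Point (1) and König's lemma.

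For Point (3), every branch has at most $c|t|$ *Check* steps, for a constant $c$. If it has $i\geq1$ *Search* steps, then $\kappa^{i-1}\leq c|t|$. So every branch has length $O(|t|)$. Only *Search* steps branch, each in at most $\sigma$ ways. Taking the largest $i$, the number of branches is at most
$$\sigma^i\leq\sigma\,\kappa^{\varepsilon(i-1)}\leq\sigma\,(c|t|)^\varepsilon .\qquad∎$$

## 6 Which Queries Terminate

For queries without repeated variables, Theorem 2 gives a declarative criterion. The *solutions* of $f(\tau)$ are the tuples in $R\cap[\tau]$.

**Corollary 1.** Let $\tau$ be admissible and linear. Then *Opt* terminates for $f(\tau)$ iff the solutions are exactly the admissible ground instances of finitely many patterns. In particular, it terminates whenever there are finitely many solutions.

*Proof.* If *Opt* terminates, take its computed answers. Conversely, let $A$ consist of the given patterns. In each $t\in R\setminus[\tau]$, replace the subterms just below the height of $\tau$ by distinct variables. Up to renaming this gives a finite set $B$, and $(A,B)$ is a cover. Since $\tau$ is linear, each such $t$ differs from $\tau$ at a function symbol, and this difference survives the replacement. So $[B]\cap[\tau]=\emptyset$. ∎

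**Example 1.** Let $k=1$ and let $\varphi$ be $N_1=N_2$. The cover $(\emptyset,\{(X,X)\})$ shows that *Opt* fails finitely on $f(N,s(N))$. In the typed reading, $(\{(X,X)\},\emptyset)$ is also a cover, so *Opt* terminates for every well-typed query $f(\tau)$.

**Example 2.** Let $k=2$, let $\varphi$ be $\exists N\,(N\in S)$, and take the typed reading. Suppose $\mathtt y$ occurs somewhere in a well-typed term $\tau$. After we rename apart the variable occurrences of $\tau$, all well-typed ground instances are solutions. By Corollary 1, *Opt* terminates for this more general query, and hence for $f(\tau)$. This holds wherever the $\mathtt y$ is, and however many subtrees are unbound.

The next proposition shows that Corollary 1 needs linearity, that the rules R1–R4 cannot replace Steps 2 and 3, and that Theorem 2 does not follow from decidability alone.

**Proposition 1.** Let $k=1$.

(1) For $N_1<N_2$, no correct program has a finite SLD-tree for $f(N,N)$.

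(2) For $N_1=N_2$, no definite program derived by R1–R4 from *TreeSet* and typed definitions is termination-optimal.

(3) In the untyped reading, some decidable binary relation on numerals has no termination-optimal program.

*Proof.* Write $\underline i$ for $s^i(0)$.

(1) Take a cover $(A,B)$ whose patterns have height less than $i$. A pattern in it which has $(\underline i,\underline{3i})$ as an instance must be $(s^a(X),s^b(Y))$, with $a,b<i$ and distinct variables. It also has the instance $(\underline i,\underline i)\notin R$, so it belongs to $B$. Thus condition (b) of Theorem 2 fails.

(2) The rules keep all clause heads linear. Only positive unfolding instantiates a head. Matching a body atom against a linear, renamed-apart head merely prescribes symbols in the value of each variable of that atom separately. So the unifier binds these variables to linear terms with disjoint variables.

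Let $P$ be a definite program with linear heads. For every $d$ there is $d'$ such that two ground atoms which agree down to depth $d'$ have $d$-trees of the same shapes. This follows by induction on $d$. If one atom matches a head, then so does the other, and the values of the head variables agree down to depth $d'$ minus the height of the head. The existential variables can be given identical values.

Suppose that $P$ is correct, and take $i>d'$. The atom $f(\underline i,\underline i)$ has a $d$-tree, and therefore so does $f(\underline i,\underline{i+1})$. The latter tree is deep, because its root is false. As $d$ is arbitrary, Lemma 6(i) shows that $f(N,s(N))$ has no finite SLD-tree in $P$. By Example 1, $P$ is not termination-optimal.

(3) Let $R$ contain $(\underline i,\underline j)$ iff the $i$-th Turing machine halts on empty input after exactly $j$ steps. Some definite program defines $R$ under another name $f_0$. For a given $i$, add to it

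- the clauses $f(\underline r,Y)\leftarrow f_0(\underline r,Y)$, for $r<i$,
- the clause $f(s^{i+1}(X),Y)\leftarrow f_0(s^{i+1}(X),Y)$, and
- the fact $f(\underline i,\underline j)\leftarrow$, if the machine halts after $j$ steps.

This program is correct and terminates for $f(\underline i,Y)$. A termination-optimal program would therefore terminate for all these queries, and would decide the halting problem. ∎

## 7 An Application to Programs with WSkS Constraints

In [4], constraints are eliminated from a program by replacing them with calls to synthesized predicates. We show that, for definite programs, *Opt* is the best implementation of such a call as regards termination.

Let $P$ be a correct program. Let $C$ be a definite program which may call $f$, has no clause for $f$, and shares no other predicate with $P$ or *Opt*. Let $G$ be a conjunction of atoms on $f$ and the predicates of $C$. In the typed reading, assume also that $C$ and $G$ are well typed, in a type system which has no empty type and adds no terms to *word*, *set* and *bit*.

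**Theorem 3.** Under these assumptions:

(1) If $G$ has a finite SLD-tree in $C\cup P$, then every fair derivation of $G$ in $C\cup \mathit{Opt}$ is finite.

(2) If the LD-tree of $G$ is finite in $C\cup P$, then it is finite in $C\cup \mathit{Opt}$.

(3) If $C\cup P$ terminates for $G$, then so does $C\cup \mathit{Opt}$.

*Proof.* In each case the derivations in the hypothesis have length less than some $d$. For Point (3) this follows from König's lemma. Take the cover $(A_d,B_d)$ of $P$ from Lemma 6, and the corresponding $\ell$ from Lemma 5. We instantiate finite derivations of $C\cup \mathit{Opt}$ to ground ones, well typed in the typed reading. Each call $f(t)$ in them then has two properties:

- if it is refuted in *Opt*, then it has a proof tree in $P$;
- if it runs for $\ell$ steps in *Opt*, then it has a deep $d$-tree in $P$, and hence an LD-derivation of length $d$ in $P$.

(1) An infinite fair derivation builds an infinite, finitely branching forest in which every node is eventually resolved. A finite initial part of it therefore yields a deep $(d+\ell)$-forest for a ground instance of $G$. Below each node $f(t)$ of depth less than $d$ there is a chain of *Opt* steps. This chain either is a refutation or reaches depth $d+\ell$. Replace it by a proof tree of $P$ in the first case, and by a deep $d$-tree of $P$ in the second. Cutting at depth $d$ gives a deep $d$-forest in $C\cup P$, contrary to Lemma 6(i).

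(2) A ground LD-derivation in $C\cup \mathit{Opt}$ consists of $C$-steps and completed calls of $f$, possibly followed by one unfinished call. Replace the completed calls by refutations in $P$. This gives an LD-derivation in $C\cup P$, so there are fewer than $d$ $C$-steps and completed calls in total. No call runs for $\ell$ steps, since at that point we could instead continue for $d$ steps in $P$. So the length is at most $d\ell$.

(3) Omit all *Opt* steps from a ground derivation in $C\cup \mathit{Opt}$. The result is a derivation in $C\cup P$ which leaves the calls of $f$ unselected. So there are fewer than $d$ $C$-steps, and a bounded number of calls of $f$. No call runs for $\ell$ steps, since otherwise we could append $d$ steps in $P$. Hence the length of the original derivation is bounded. ∎

If a program has several constraints, each with its own implementation, the theorem can be applied to them one at a time.

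## 8 Related Work and Conclusions

We have shown that every WSkS formula has a termination-optimal definite program, and that this program can be synthesized. For $k=1$ and the untyped reading, Theorems 1 and 2 give the synthesis and decision results of Fioravanti, Pettorossi and Proietti [4]. Theorem 2 enlarges the class of terminating queries from the ground ones to the largest possible class.

The strategy of Section 3 is theirs, with bodies split by direction. Pettorossi and Proietti [13] had treated the clausal fragment of WSkS. Limet and Salzer [8] and Limet and Pillot [7] compute operations on regular tree relations by transforming logic programs, and the existence of the underlying automata is classical [3, 17]. Pettorossi, Proietti and Senni [14] extend the transformation rules to infinite lists. These works concern the correctness or termination of the transformation, rather than the termination of non-ground queries to its output.

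Termination results usually concern a given program or a prescribed class of queries (see [12] for a survey). Bezem [2] obtains programs for all total recursive functions which terminate for ground queries. Closer to our aim, Kiselyov, Byrd, Friedman and Shan [5] give hand-written arithmetic programs with termination guarantees for arguments that share no variables. They also treat relations outside WSkS, such as multiplication. Corollary 1 gives a guarantee of this kind for every WSkS formula, and Theorem 2 also covers shared variables.

The idea of instantiating clauses to obtain more finite failure appears in the most specific programs of Marriott, Naish and Lassez [10]. Those programs are best among the instances of a given program, while ours are compared with all correct definite programs. Disjunctions of term equations and the combinatorics of one-hole contexts, which we use in Section 4, are familiar from the analysis of Herbrand equalities [11, 15].

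Our comparison is among pure definite programs under SLD resolution. It does not cover cut, disequality constraints or tabling. We make no claim about the size of *Opt* or the cost of non-ground queries, and *Opt* may return an answer more than once. The method has not been implemented, and finding compact termination-optimal programs is left for future work.
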